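# GENERALIZED CROSS-VALIDATION FOR DENSITY ESTIMATES: A SHORT PROOF FOR ALMOST ALL SAMPLE SIZES, AND A COUNTEREXAMPLE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

### 1.1. Choosing the smoothing parameter.

Anyone who estimates a density must decide how much to smooth. For a tapered Fourier series the decision is one number $\lambda$. Wahba [12] proposed to choose it by minimizing a generalized cross-validation (GCV) function $V(\lambda)$, as a substitute for the unobservable mean square error $T(\lambda)$. The main result of [12], Theorem 2′, asserts that for every density $f$ in a periodic Sobolev space $\mathcal H_Q$, the minimizers $\lambda^*$ of $EV$ and $\tilde\lambda$ of $ET$ satisfy

$$\lambda^*=\tilde\lambda\,(1+o(1))\qquad\text{as the sample size } n\to\infty. \tag{1.1}$$

The proof there is an outline. It shows that the equations for the critical points of $EV$ and $ET$ nearly agree, and infers that the minimizers do. This inference can fail when $ET$ has two distant minima of almost equal height.

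In fact **the theorem is false as printed**, so it cannot be proved in that form. We give a short proof that, for every non-uniform density in $\mathcal H_Q$, (1.1) holds outside a set of sample sizes of density zero. We also show that the exceptional set cannot be removed. The uniform density must be excluded because its $ET$ has no finite minimizer.

### 1.2. Earlier work.

The closest results are those of Craven and Wahba [2] and Golub, Heath and Wahba [3], who compare $EV$ with $ET$ through the first two moments of the eigenvalues of the smoother. Our identity (3.4) is in substance theirs. Their conclusion is $ET(\lambda^*)/ET(\tilde\lambda)\to1$, under conditions on those moments. Lukas [6] extends this to operator equations. Li [5] treats the minimizer of $V$ itself, and uses the spread of the eigenvalues to exclude very small $\lambda$, as we do. These theorems concern the value of the error, which does not determine the position of the minimizer.

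Marron and Wand [8] found that the mean integrated square error of a kernel estimate can have several local minima. Maillard [7] excludes such behavior for series estimates by assuming that the squared Fourier coefficients decrease. We know of no earlier proof of (1.1) for almost all $n$, and of no earlier counterexample.

### 1.3. The method and the results.

Both $\lambda^*$ and $\tilde\lambda$ nearly minimize $b(\lambda)+s(\lambda)/n$, where $b$ and $s$ do not depend on $n$. Adding the inequalities that say this at two sample sizes cancels the unknown bias $b$. What remains says that the minimizers move almost monotonically with $n$, and so they can seldom be far apart. We never differentiate either criterion, and we need no expansion of the bias.

Adding two optimality inequalities is a standard device in comparative statics (see Topkis [10]). Using monotonicity to get a conclusion for almost every value of a parameter is familiar from Struwe [9].

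Section 2 gives this argument in general form. Section 3.2 proves the corrected theorem. It also shows that no sample sizes need be excluded when the squared bias is asymptotic to a power of $\lambda$, as it is for the non-uniform "very smooth" densities of [12]. Section 3.3 proves the corresponding correction of the curve smoothing result, Theorem 2 of [12]. Section 4 gives the counterexample, and Section 5 lists some open questions.

## 2. Near Minimizers of Squared Bias Plus Variance.

Let $b$ and $s$ be non-negative functions on $(0,\infty)$, and put

$$F_n(\lambda)=b(\lambda)+s(\lambda)/n .$$

Here $n$ runs through all large integers, or all large even integers. Fix $0<\gamma<1$. Call a sequence $(x_n)$ *near optimal* if

$$s(x_n)\to\infty\qquad\text{and}\qquad F_n(x_n)\le \inf_\lambda F_n(\lambda)+O(n^{-1-\gamma}). \tag{2.1}$$

**Theorem 1.** *If $(x_n)$ and $(y_n)$ are near optimal, then there is a constant $C$ such that*

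$$s(x_n)\le s(y_{n'})+C\qquad\text{whenever } n'\ge n+n^{1-\gamma}, \tag{2.2}$$

*and*

$$\frac1N\sum_{n\le N}\left|\log s(x_n)-\log s(y_n)\right|\to0 . \tag{2.3}$$

**Proof:** By (2.1), both $F_n(x_n)-F_n(y_{n'})$ and $F_{n'}(y_{n'})-F_{n'}(x_n)$ are at most $O(n^{-1-\gamma})$. Their sum is

$$\Big(\frac1n-\frac1{n'}\Big)\big(s(x_n)-s(y_{n'})\big),$$

and the first factor is at least $\frac12n^{-1-\gamma}$. This gives (2.2).

For (2.3), interchange $x_n$ and $y_n$ where necessary so that $s(x_n)\ge s(y_n)$, and discard finitely many terms so that $s(y_n)\ge1$. Let $h=2\lceil N^{1-\gamma}\rceil$. By (2.2), $\log s(x_n)\le\log s(y_{n+h})+o(1)$ uniformly in $n\le N$. Summing and telescoping,

$$\sum_{n\le N}\big(\log s(x_n)-\log s(y_n)\big)\le o(N)+\sum_{N<n\le N+h}\log s(y_n).$$

Comparison with $\lambda=1$ in (2.1) gives $s(y_n)=O(n)$. So the last sum is $O(h\log N)=o(N)$. ∎

We recall that if the averages of a sequence $d_n\ge0$ tend to zero, then $d_n\to0$ outside a set of density zero [4]. Indeed, if the $N$th average is at most $\theta_N$, where $\theta_N\downarrow0$, then $d_n>\sqrt{\theta_n}$ for at most $N\sqrt{\theta_N}$ values $n\le N$.

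## 3. Density Estimation and Curve Smoothing.

### 3.1. The density estimate and the two criteria.

The kernel $Q$ of [12, (3.27)] has eigenfunctions $e^{2\pi i\nu t}$ and eigenvalues $\lambda_0=1$ and $\lambda_{\pm\nu}=|P_m(2\pi i\nu)|^{-2}$ for $\nu\geq1$. Here $P_m$ has degree $m\ge1$ and all its zeros lie inside the unit circle. We use only the consequences

$$\lambda_1\ge\lambda_2\ge\cdots>0,\qquad \lambda_\nu\sim\kappa\nu^{-2m}\quad(\kappa>0).$$

A density with Fourier coefficients $f_\nu$ is in $\mathcal H_Q$ when $\sum|f_\nu|^2/\lambda_\nu<\infty$. Put

$$a_\nu=\frac{\lambda_\nu}{\lambda_\nu+\lambda},\qquad r_\nu=1-a_\nu .$$

For even $n$, the estimate is $1+\sum_{0<|\nu|\le n/2}a_\nu\hat f_\nu e^{2\pi i\nu t}$, where the $\hat f_\nu$ are the sample Fourier coefficients. Comparison of sums with integrals gives, as $\lambda\to0$,

$$2\sum_{\nu\ge1}a_\nu^i\sim\beta_i\,(\kappa/\lambda)^{1/2m},\qquad \beta_i=2\int_0^\infty\frac{du}{(1+u^{2m})^i},\qquad i=1,2. \tag{3.1}$$

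Write $\langle z\rangle$ for the average of $z_1,\dots,z_{n/2}$, and let

$$\mu_1=\langle a\rangle,\qquad \mu_2=\langle a^2\rangle,\qquad B=2\sum_{\nu=1}^{n/2}|f_\nu|^2r_\nu^2 .$$

The two criteria are

$$ET=B+\mu_2, \tag{3.2}$$

$$EV=2\,\frac{(1-1/n)B+\langle r^2\rangle}{\langle r\rangle^2}. \tag{3.3}$$

Formula (3.3) is [12, (3.34)]. Formula (3.2) is [12, (3.36)] in the diagonal form used in the proof there [12, (3.43)–(3.45)], with the constant term unshrunk, as it is in the estimate. We return to the undiagonalized form after the proof.

The function $W=\frac12EV-1$ has the same minimizers as $EV$. Since $a$ and $r$ have the same variance,

$$W=\frac{(1-1/n)B+\langle(r-\langle r\rangle)^2\rangle}{\langle r\rangle^2}=\frac{ET-B/n-\mu_1^2}{(1-\mu_1)^2}. \tag{3.4}$$

We shall apply Theorem 1 with

$$b(\lambda)=2\sum_{\nu\ge1}|f_\nu|^2r_\nu^2,\qquad s(\lambda)=2\sum_{\nu\ge1}a_\nu^2 .$$

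### 3.2. The minimizers of $EV$ and $ET$.

**Theorem 2.** *Let $f$ be any non-uniform density in $\mathcal H_Q$. For large even $n$, both $EV$ and $ET$ attain their minima on $(0,\infty)$. Let $\lambda_n^*$ and $\tilde\lambda_n$ be any minimizers of $EV$ and $ET$ respectively.*

*(a) We have $N^{-1}\sum_{n\le N}|\log(\lambda_n^*/\tilde\lambda_n)|\to0$. Hence (1.1) holds outside a set of sample sizes of density zero.*

*(b) With no exceptional set, $ET(\lambda_n^*)/ET(\tilde\lambda_n)=1+O(n^{-1/3})$, and for $h=2\lceil n^{2/3}\rceil$,*

$$(1+o(1))\,\tilde\lambda_{n+h}\le\lambda_n^*\le(1+o(1))\,\tilde\lambda_{n-h}.$$

*(c) If $b(\lambda)\sim C\lambda^q$ as $\lambda\to0$ for some $C,q>0$, then (1.1) holds with no exceptional set. In particular this is so if $\sum|f_\nu|^2/\lambda_\nu^2<\infty$.*

**Proof:** Put $\varepsilon=n^{-2/3}$. We show in three steps that both sequences are near optimal with $\gamma=1/3$.

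*Step 1: small $\lambda$.* Let $j=o(n)$ be a positive integer. Then for large $n$, whatever $f$ may be,

$$\min(ET,W)\ge \frac{j}{9n}\qquad\text{for all }\lambda\le\lambda_j. \tag{3.5}$$

For $ET$ this holds because $a_\nu\ge\frac12$ when $\nu\le j$. For $W$, fix an integer $L$ such that $\lambda_{Lj}\le\lambda_j/8$ for every $j$. If $\nu\ge Lj$, then

$$\frac{r_\nu}{r_j}=\frac{\lambda_j+\lambda}{\lambda_\nu+\lambda}\ge\frac{16}{9}.$$

This covers all but $o(n)$ of the indices, so $\langle r\rangle\ge\frac32r_j$. By (3.4), $W\ge\langle(1-r/\langle r\rangle)^2\rangle$, and each of the first $j$ terms in this average is at least $\frac19$. This proves (3.5).

*Step 2: the remaining $\lambda$.* Fix $K\ge1$ and let $j=\lceil Kn^{1/3}\rceil$. For $\lambda\ge\lambda_j$, (3.1) gives $\sum a_\nu=O(j)$, so $\mu_1=O(\varepsilon)$. The terms with $\nu>n/2$ contribute $O(\lambda_{n/2})=O(\varepsilon^3)$ to $b$. They contribute $O(\varepsilon\,a_{n/2})=O(\varepsilon^3)$ to $s/n$, since $a_{n/2}\le\lambda_{n/2}/\lambda_j$. Hence, by (3.4),

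$$ET\ \text{ and }\ W\ \text{ are both }\ (1+O(\varepsilon))F_n+O(\varepsilon^2),\quad\text{uniformly in }\lambda\ge\lambda_j. \tag{3.6}$$

*Step 3: the minimizers.* Take first $K=1$ and $\lambda=\lambda_j$. Then $b\le2\lambda\sum|f_\nu|^2/\lambda_\nu=O(\varepsilon)$ and $s/n=O(\varepsilon)$. So at this point $F_n$, $ET$ and $W$ are all at most $C_0\varepsilon$, for some constant $C_0\ge1$.

Now take $K=10C_0$. By (3.5) and $F_n\ge ET$, all three functions exceed $C_0\varepsilon$ for $\lambda\le\lambda_j$. They also exceed it for $\lambda\ge1$, because each is at least $B/2$ and $f$ is not uniform. So all three attain their minima, and only in the range where (3.6) holds. The minima are $O(\varepsilon)$, so (3.6) gives

$$F_n(x_n)\le\min F_n+O(\varepsilon^2)=O(\varepsilon)\qquad\text{for } x_n=\lambda_n^*\text{ and for } x_n=\tilde\lambda_n. \tag{3.7}$$

In particular $b(x_n)\to0$. As $b$ is positive and increasing, $x_n\to0$, and so $s(x_n)\to\infty$. Since $\varepsilon^2=n^{-4/3}$, both sequences are near optimal.

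*Conclusion.* By (3.1), $\log s(\lambda)=\text{const}-\frac1{2m}\log\lambda+o(1)$ as $\lambda\to0$. Thus (2.3) gives (a), and (2.2) gives the two inequalities in (b). By (3.6) and (3.7), $ET(\lambda_n^*)-ET(\tilde\lambda_n)=O(n^{-4/3})$, while $n\,ET(\tilde\lambda_n)\to\infty$. This completes (b).

For (c), write $\lambda=u\rho_n$ with $\rho_n=n^{-2m/(2mq+1)}$. Along any sequence $\lambda\to0$,

$$F_n(\lambda)\sim\rho_n^q\big(Cu^q+\beta_2\kappa^{1/2m}u^{-1/2m}\big).$$

The bracket has a unique minimizer $u_0$ and tends to infinity at both ends. By (3.7), both $\lambda_n^*/\rho_n$ and $\tilde\lambda_n/\rho_n$ tend to $u_0$. Finally, $b(\lambda)/\lambda^2\to2\sum_{\nu\ge1}|f_\nu|^2/\lambda_\nu^2$ by monotone convergence, which gives the last assertion. ∎

We remark that the theorem also holds for the undiagonalized $ET$. There $\nu$ runs over the non-zero residues mod $n$, and $\lambda_\nu$ and $f_\nu$ are replaced by $\sum_l\lambda_{\nu+ln}$ and $\sum_lf_{\nu+ln}$. This raises each $\lambda_\nu$ by $O(n^{-2m})$, which preserves (3.5) and, in Step 2, changes each $r_\nu$ by $O(\varepsilon^2)$. By the Cauchy–Schwarz inequality the vector $(f_\nu)$ moves by $O(n^{-m})$ in $\ell^2$. So $\mu_2$ changes by $O(\varepsilon^2)$ and $\sqrt B$ by $O(\varepsilon^{3/2})$, and (3.6) still holds.

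### 3.3. Curve smoothing.

This subsection is not needed for Theorem 2. Let $\mathcal H_Q$ now be a closed subspace of finite codimension of the Sobolev space $W_2^m[0,1]$, with an equivalent norm and reproducing kernel $Q$. This is the Hilbert space form of the hypothesis of Theorem 2 of [12], with boundary conditions allowed.

Let $w$ be a positive continuous density on $[0,1]$, and define $t_i$ by $\int_0^{t_i}w=i/n$. The values $f(t_i)$ are observed with uncorrelated errors of mean zero and variance $\sigma^2>0$. With $Q_n=[Q(t_i,t_k)]$, $A=Q_n(Q_n+n\lambda I)^{-1}$ and $B=\frac1n\|(I-A)(f(t_i))\|^2$, the criteria are

$$ET=B+\frac{\sigma^2}n\operatorname{Tr}A^2,\qquad EV=\frac{B+\frac{\sigma^2}n\operatorname{Tr}(I-A)^2}{\big(\frac1n\operatorname{Tr}(I-A)\big)^2}.$$

**Theorem 3.** *In this setting, for every non-zero $f\in\mathcal H_Q$, minimizers exist for large $n$, part (a) of Theorem 2 holds, and $ET(\lambda_n^*)/ET(\tilde\lambda_n)\to1$.*

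**Proof:** Rescale so that $\sigma=1$. Put $W=EV-1$, and take averages over the $n$ eigenvalues of $A$. Then (3.4) holds with the terms $B/n$ omitted. It remains to approximate $B$ and $n\mu_2$ by functions free of $n$. We do this by quadrature, in the manner of Utreras [11] and Cox [1].

Define operators $S$ and $S_n$ on $\mathcal H_Q$ by

$$(Su,u)_Q=\int u^2w,\qquad (S_nu,u)_Q=\frac1n\sum u(t_i)^2 .$$

Call their decreasingly ordered eigenvalues $\lambda_\nu$ and $\lambda_{\nu n}$. The non-zero $\lambda_{\nu n}$ are those of $Q_n/n$. Both $\mathcal H_Q$ and the periodic Sobolev space have finite codimension in $W_2^m$, so the minimax principle gives $\lambda_\nu\asymp\nu^{-2m}$.

Let $\|u\|_\lambda^2=((S+\lambda)u,u)_Q$. The Sobolev interpolation inequality $\|u'\|_2\le C\|u\|_2^{1-1/m}\|u\|_Q^{1/m}$ and Young's inequality give

$$|((S_n-S)u,u)_Q|\le\frac1n\int|(u^2)'|\le\eta\,\|u\|_\lambda^2,\qquad \eta=\frac{C\lambda^{-1/2m}}{n}. \tag{3.8}$$

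By the minimax principle again, $|\lambda_{\nu n}-\lambda_\nu|\le\eta(\lambda_\nu+\lambda)$. The choice $\lambda=\lambda_\nu$ shows that $\lambda_{\nu n}=\lambda_\nu(1+O(\nu/n))$. So Step 1 holds with $\lambda_{jn}$ in place of $\lambda_j$.

Let $j=\lceil Kn^{1/3}\rceil$ and $\lambda\ge\lambda_{jn}$, so that $\eta=O(\varepsilon)$. The numbers $\lambda_{\nu n}/(\lambda_{\nu n}+\lambda)$ and $\lambda_\nu/(\lambda_\nu+\lambda)$ differ by at most $\eta$, and each family has sum $O(j)$. Hence

$$\mu_1=O(\varepsilon),\qquad \mu_2=\frac sn+O(\varepsilon^2),\qquad\text{where } s(\lambda)=\sum_\nu\Big(\frac{\lambda_\nu}{\lambda_\nu+\lambda}\Big)^2 .$$

For the bias, put $e=\lambda(S+\lambda)^{-1}f$ and $e_n=\lambda(S_n+\lambda)^{-1}f$. Then $B=(S_ne_n,e_n)_Q$, and we define $b=(Se,e)_Q$. We have $b\le\|e\|_\lambda^2\le\lambda\|f\|_Q^2$ and $(S+\lambda)(e-e_n)=(S_n-S)e_n$. So (3.8) gives $\|e-e_n\|_\lambda\le\eta\|e_n\|_\lambda$, and then

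$$|B-b|\le C\eta\lambda\le C'\sqrt\lambda/n\qquad(\lambda_{jn}\le\lambda\le1).$$

Both $B$ and $b$ increase with $\lambda$. For $\lambda\le1$ we have $b\ge c\lambda^2$, since $f\neq0$, and $s\asymp\lambda^{-1/2m}$. As in Step 3, the minima of $F_n$, $ET$ and $W$ are therefore $O(\varepsilon)$, and are attained only in a range $\lambda_{jn}\le\lambda\le Kn^{-1/3}$ with $K$ a large constant. In that range $|B-b|=O(n^{-7/6})$. So both sequences are near optimal with $\gamma=1/6$, and the ratio of errors tends to one as before.

Finally, with $a_\nu=\lambda_\nu/(\lambda_\nu+\lambda)$ and $\lambda\le1$,

$$-\lambda s'(\lambda)=2\sum a_\nu^2(1-a_\nu)\ge c\,s(\lambda),$$

as one sees from the terms with $\lambda^{-1/2m}\le\nu\le2\lambda^{-1/2m}$. Thus $|\log(x/y)|\le C|\log s(x)-\log s(y)|$ for $x,y\le1$, and (2.3) gives (a). ∎

## 4. A Counterexample.

We return to the setting of Section 3.1. One isolated high frequency gives $ET$ two wells, according as that frequency is retained or smoothed away. When the wells have almost the same depth, the second order term in (3.4) can make $EV$ choose the wrong one.

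**Theorem 4.** *For every $Q$ as in Section 3.1 there are a density $f\in\mathcal H_Q$ and even sample sizes $n_k\to\infty$ such that, at $n=n_k$, every minimizer of $EV$ exceeds $k$ times every minimizer of $ET$.*

**Proof:** Integration by parts gives $\beta_2=(1-\frac1{2m})\beta_1\ge\beta_1/2$. For $x>0$ define

$$G_\tau(x)=\frac{\tau x^2}{(1+x)^2}+\beta_2x^{-1/2m},\qquad \varphi(x)=\beta_2x^{-1/2m}\frac{(1+x)^2}{1+2x}.$$

Then $G_\tau(x)-\tau$ has the sign of $\varphi(x)-\tau$, and $\varphi\to\infty$ at both ends. Write $\min\varphi=2\tau_0$, and choose $M\ge1$ with $\varphi>3\tau_0$ on $[M,\infty)$. We let $\tau$ range over $[\tau_0,3\tau_0]$, and all estimates below are uniform in $\tau$.

*One frequency.* Fix $k\ge1$ and a non-constant trigonometric polynomial $g$. For a large integer $p$ put

$$n=2^kp^{2m+1},\qquad\delta=p/n,\qquad f=g+\sqrt{2\tau\delta}\,\cos2\pi pt,\qquad\lambda=x\lambda_p .$$

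Then $B=B_g+\tau\delta x^2/(1+x)^2$, where the contribution $B_g$ of $g$ is $O(\lambda^2)$. Let $p\to\infty$. The terms with $\nu>n/2$ contribute $o(p)$ to the sums in (3.1). So, uniformly for $x$ in compact subsets of $(0,\infty)$,

$$\mu_1/\delta\to\beta_1x^{-1/2m},\qquad ET/\delta\to G_\tau(x). \tag{4.1}$$

Wherever $\mu_1$ and $ET$ are $O(\delta)$, (3.4) gives

$$W-ET=\mu_1(2ET-\mu_1)+o(\delta^2). \tag{4.2}$$

Apply (3.5) with $j$ a large fixed multiple of $p$. This gives an $x_0\in(0,1)$ such that $ET$ and $W$ are at least $(3\tau_0+1)\delta$ for $x\le x_0$. Both criteria attain their minima, since both are at least $B_g/2$.

Let $T_L$ and $T_R$ be the infima of $ET$ over $x\le kM$ and over $x\ge kM$. Let $x_R$ attain $T_R$. On $[M,\infty)$ we have $G_\tau>\tau$, and $G_\tau(x)\to\tau$ as $x\to\infty$. Also $ET\ge\tau\delta x^2/(1+x)^2$. Hence (4.1) gives

$$x_R\to\infty,\qquad T_R/\delta\to\tau .$$

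For some $c>0$, (4.1) also gives $T_L/\delta\ge\tau+c$ when $\tau=\tau_0$, and $T_L/\delta\le\tau-c$ when $\tau=3\tau_0$. By continuity we can choose $\tau$ so that

$$T_R=T_L+\delta^3 .$$

Every minimizer of $ET$ then has $x\le kM$. In fact it has $x<M$, because $G_\tau-\tau$ is bounded below by a positive constant on $[M,kM]$.

Now consider $W$. At $x_R$ we have $\mu_1=o(\delta)$, so there $W=T_L+o(\delta^2)$ by (4.2). On $[x_0,kM]$, (4.1), (4.2) and $2\beta_2\ge\beta_1$ give

$$W\ge ET+c'\delta^2\ge T_L+c'\delta^2\qquad(c'>0).$$

For $x\le x_0$ we have $W\ge(3\tau_0+1)\delta$, which is larger than its value at $x_R$. So, for large $p$, every minimizer of $W$ has $x>kM$. The two sets of minimizers are therefore separated by a factor greater than $k$.

*All frequencies.* Start with $g_0=1+\frac12\cos2\pi t$ and $n_0=2$. Obtain $g_k$ and $n_k$ from $g_{k-1}$ by the construction above, with $p>n_{k-1}$ so large that the new amplitude is at most $2^{-k-2}$. The limit $f$ is at least $\frac14$ and integrates to one. It lies in $\mathcal H_Q$, because step $k$ adds $\tau\delta/\lambda_p=O(2^{-k})$ to $\sum|f_\nu|^2/\lambda_\nu$. The criteria at $n_k$ involve only frequencies up to $n_k/2$, so they are the same for $f$ as for $g_k$. ∎

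We remark that the construction also applies to the undiagonalized $ET$, and to curve smoothing with periodic $Q$, $w\equiv1$ and $\sigma=1$. In both cases $\lambda_\nu$ is raised by $O(n^{-2m})$. For $x\ge x_0$ this multiplies each $r_\nu$ by $1+O(\delta^2)$, and changes $ET$ by $O(\delta^3)$ wherever $ET=O(\delta)$. In curve smoothing the constant term adds $O(\lambda^2)$ to $B_g$ and $O(1/n)$ to $\mu_1$ and $\mu_2$. So (4.1) and (4.2) stand.

The one new point is that later frequencies alias onto the grid of size $n_k$. For fixed $n$, both criteria are continuous in $f$ in the supremum norm, uniformly in $\lambda$, and the comparisons above are strict. It therefore suffices to take the later amplitudes small enough. Thus the exceptional set cannot be removed from Theorem 3 either.

## 5. Further Work.

Theorem 2(c) gives a sufficient condition for (1.1) to hold with no exceptional set. We do not have a necessary and sufficient condition in terms of the Fourier coefficients of $f$.

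Like Theorem 2′ of [12], our results concern the minimizer of the expected GCV function. We have not treated the random minimizer of $V$, or density estimation in non-periodic spaces.
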